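# Limits of Trajectory Anonymization: Log Cost Alignment Is NP-Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-based anonymization aligns a group of trajectories, replaces aligned points by bounding boxes, and suppresses the rest. Nergiz, Atzori, Saygın and Güç proved that minimizing the log cost of such an alignment is NP-hard. We show that, for any fixed weights with positive weight on space, it is NP-hard even to approximate the minimum within a factor $N^\delta$. Here $N$ is the total number of points and $\delta>0$ is an absolute constant. The hard instances are atomic trajectories of unequal lengths that visit only two cells. They fit in a $2\times2$ grid when time has weight zero, and use an exponentially large grid otherwise. We also give a polynomial-time algorithm with ratio $\min\{n-1,\sqrt{6N}\}$ for $n$ trajectories. For these weights, the best polynomial-time ratio is therefore $N^{\Theta(1)}$ unless P = NP.

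**Keywords.** Spatio-temporal data, $k$-anonymity, sequence alignment, hardness of approximation

## 1 Introduction

Location traces identify the people who produce them, so they have to be coarsened before publication. In the approach of Nergiz et al. [19], trajectories are divided into groups and the members of each group are made identical. Points of different trajectories are linked in time order, each link is published as a bounding box, and unlinked points are suppressed. The information lost is measured by the *log cost metric*.

The main theorem of that work [19, Theorem 10] states that finding the cheapest alignment of a group is NP-hard. It leaves open whether a fast algorithm can come close to the optimum. There was reason to hope so. The heuristic in [19] is modelled on a string alignment method of Gusfield [13], which is within a factor two of optimal for its own objective.

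In this paper, we show that no comparable guarantee exists for the log cost unless P = NP. Whenever space has positive weight, it is NP-hard to approximate the optimum within $N^\delta$, where $N$ is the number of points and $\delta>0$ is an absolute constant (Theorem 16). This rules out constant, polylogarithmic and all other subpolynomial ratios. Like the instances of [19], ours consist of atomic points in two cells, and the cells are moved far apart when time has positive weight. A simple algorithm achieves ratio $\sqrt{6N}$ (Theorem 17), so the lower bound is tight up to the value of the exponent.

The proof has two parts. The first translates a monotone circuit of constant depth into trajectories, so that setting a variable to true corresponds to suppressing points. The second produces, directly from 3SAT, circuits with the polynomial gap that this translation needs. The argument is deterministic and does not use the PCP theorem.

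**Outline of the paper.** Section 2 reviews related work and Section 3 defines the problems. Sections 4 and 5 contain the two parts of the hardness proof. Approximation algorithms follow in Section 6, and consequences for other problems in Section 7. Section 8 lists open questions.

## 2 Related Work

### 2.1 Trajectory Generalization

The hardness proof in [19] reduces from the longest common subsequence (LCS) problem on binary strings [16] and concerns exact optimization. Later work has used progressive alignment heuristics [20]. Gramaglia et al. [11] compute optimal merges efficiently in a different model, where one generalized sample may absorb several points of a trajectory. We know of no earlier approximation bounds for the log cost alignment problem.

### 2.2 Alignment of Many Strings

The length of an LCS is hard to approximate over large alphabets [14, 4]. Over two letters it is trivially approximable within a factor two. The log cost instead counts what is *deleted*, so these results do not determine its approximability. Deletion objectives for several strings are studied in [6, 10], with running times exponential in the number of strings.

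Long separators and sliding choices among blocks are familiar from exact LCS reductions [1, 5, 16]. We add an averaging argument that makes such gadgets preserve multiplicative gaps. Our main algorithm combines pairwise alignments around one sequence, following [13] and the merging of partial alignments in [6].

### 2.3 Monotone Circuits and Hashing

The minimum monotone satisfying assignment problem was introduced in [2]. At depth three it is NP-hard to approximate within $2^{\log^{1-o(1)}N}$, where $N$ is the circuit size [8]; see also [7]. Umans [21] obtained a polynomial factor for unrestricted circuits that compute monotone functions. Our translation needs constant depth and a polynomial gap together, so we prove the required auxiliary statement in full.

That proof borrows several ideas. Creating a gap by guessing a hash of the solution for every seed is due to Marx [17] and was sharpened in [12]. Local openings of a hash come from Merkle trees [18]. Tracking a discrepancy through polynomial evaluations comes from the sum-check protocol [15]. Lemma 12 uses induced matchings in the hypercube, a simple case of the Ruzsa–Szemerédi graphs used in [9]. Applying a construction to its own certificates follows the idea of proof composition [3].

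## 3 Problem Formulation

### 3.1 Preliminaries and Notation

We use the model of [19]. A *point* is a box $\langle t,x,y\rangle$ with integer endpoints and side lengths $|t|,|x|,|y|\ge1$. It is *atomic* if all three lengths are 1. A *trajectory* is a nonempty sequence of points with strictly increasing start times. Coordinates are written in binary.

The domain has area $S$, duration $T$ and volume $U=ST$. For fixed rational weights $w_s,w_t\ge0$, put
$$\operatorname{cost}(\langle t,x,y\rangle)=w_s(\log|x|+\log|y|)+w_t\log|t|,\qquad \lambda=w_s\log S+w_t\log T.$$
Thus $\lambda$ is the cost of suppressing a point. Logarithms are binary, $BB$ denotes the minimum bounding box, and $[r]=\{1,\dots,r\}$. For strings, $u\preceq s$ means that $u$ is a subsequence of $s$.

### 3.2 Problem Definition

**Definition 1** (*Point Matching and Log Cost*)**.** Let $TR$ consist of $n\ge2$ trajectories with $N$ points in total. A *link* contains one point of each trajectory. A *point matching* $PM$ is a sequence of links whose points advance strictly in every trajectory. Its log cost is
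$$LCM(PM)=n\sum_{PL\in PM}\operatorname{cost}(BB(PL))+(N-n|PM|)\lambda.$$

**Definition 2** (*Trajectory Alignment*)**.** $DTA(TR)$ is the minimum log cost of a point matching of $TR$. An algorithm has ratio $\rho$ if it always returns a matching of cost at most $\rho\cdot DTA(TR)$.

**Definition 3** (*Monotone Circuit*)**.** A monotone circuit $\Phi$ consists of variables and of AND and OR gates with arbitrary positive fan-in. Its size $|\Phi|$ is the number of variables and gates. We identify an assignment with its set of true variables, and write $\operatorname{opt}(\Phi)$ for the least size of a satisfying set.

Such a circuit has no constants. Hence $\operatorname{opt}(\Phi)\ge1$, and the set of all variables satisfies it.

## 4 Encoding Circuits as Trajectories

In this section, we represent an assignment by deletions from a reference string. Other strings then check the assignment. They need many copies of it, and a matching may treat each copy differently. The main task is to recover a single assignment from these copies.

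### 4.1 Separators

For a binary string $u$, let $\langle u\rangle=1u1$. Note that $\langle u\rangle\preceq\langle s\rangle$ if and only if $u\preceq s$.

**Lemma 4.** *Let $u_0,\dots,u_{R-1}$ and $s_0,\dots,s_E$ be binary strings. Let $\#=0^M$ with $M>\sum_i|s_i|$, let $e\ge1$, and suppose $\Delta=E-e(R-1)\ge0$. Put*
$$u=\langle u_0\rangle\#^e\langle u_1\rangle\#^e\cdots\#^e\langle u_{R-1}\rangle,\qquad s=\langle s_0\rangle\#\langle s_1\rangle\#\cdots\#\langle s_E\rangle.$$

1. *If some $a\in\{0,\dots,\Delta\}$ satisfies $u_\tau\preceq s_{a+e\tau}$ for every $\tau$, then $u\preceq s$.*
2. *If $u\preceq s$, then for all but at most $\Delta$ indices $\tau$ there is an $a\in\{0,\dots,\Delta\}$ with $u_\tau\preceq s_{a+e\tau}$.*

*Proof.* For part 1, embed each block in the indicated block, and the separators in the separators between them.

For part 2, fix an embedding. Call $\tau$ *split* if the outer ones of $\langle u_\tau\rangle$ go to different blocks of $s$. A whole separator of $s$ then lies between their images and receives no separator letter of $u$. Different split indices waste different separators. The blocks of $s$ contain fewer than $M$ zeros in total. So if $b$ indices are split, then $e(R-1)M<(E-b+1)M$, which gives $b\le\Delta$.

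If $\tau$ is not split, then $u_\tau\preceq s_i$, where $\langle s_i\rangle$ is the block receiving it. Counting zeros in the same way on the left and on the right gives $e\tau\le i$ and $e(R-1-\tau)\le E-i$. Thus $0\le i-e\tau\le\Delta$. □

### 4.2 From Gates to Strings

Let $\Phi$ have depth at most $h$, size $A$ and $\nu$ variables. Arrange it in levels $0,\dots,h$, where level $r$ holds a copy of every node of depth at most $r$. Each level has at most $A$ nodes. After repeating terms if necessary, every node $g$ of level $r+1$ has the form
$$g=\bigvee_{a=0}^{A-1}\ \bigwedge_{b\in B(g,a)}b,$$
where each $B(g,a)$ is a nonempty set of nodes of level $r$.

**Definition 5** (*Marked String*)**.** A marked string is a binary string in which some ones are *marks*. Each mark has a zero on both sides and is labelled by a variable. The string has *multiplicity* $\mu$ if every variable labels exactly $\mu$ marks. For a set $D$ of marks, $x-D$ is the result of deleting them from $x$. For a set $Y$ of variables, $x-Y$ is the result of deleting all marks with labels in $Y$.

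**Example 6.** Mark the three ones of $x=0101010$ by $v_1,v_2,v_3$. Then $x-\{v_2\}=010010$. Any string $x-D$ has four zeros, so an embedding in $010010$ must match the zeros in order. It exists exactly when $D$ contains the mark of $v_2$.

**Lemma 7.** *Fix $h$. For each $r\le h$, one can construct in polynomial time a marked string $x_r$ of some multiplicity $\mu_r$, and a nonempty set $W(g)$ of binary strings for each node $g$ of level $r$, with the following properties.*

1. *If $Y$ makes $g$ true, then $x_r-Y\preceq s$ for all $s\in W(g)$.*
2. *For every set $D$ of marks there is a set $Y$, with $|Y|\le4^r|D|/\mu_r$, that makes true every level-$r$ node $g$ for which $x_r-D\preceq s$ for all $s\in W(g)$.*

*Proof.* Take $x_0=0(10)^\nu$, with one mark per variable, and $W(v)=\{x_0-\{v\}\}$. Both properties follow as in Example 6.

*Construction of level $r+1$.* Let $I$ be the total number of strings in the sets $W(b)$ of level $r$. Choose a prime $p$ with $4AI^2\le p\le8AI^2$, and put $R=2A^2p^2$. For a node $g$ of level $r+1$, let $W(g,a)=\bigcup_{b\in B(g,a)}W(b)$. Fix a map $f_{g,a}:\mathbb F_p\to W(g,a)$ that takes every value at least $\lfloor p/I\rfloor\ge p/(2I)$ times. For $\pi=(\alpha,\beta)\in\mathbb F_p^2$, define
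$$x'=\langle x_r\rangle\#\cdots\#\langle x_r\rangle\quad(p\text{ blocks}),$$
$$s(g,a,\pi)=\langle f_{g,a}(\beta)\rangle\#\langle f_{g,a}(\alpha+\beta)\rangle\#\cdots\#\langle f_{g,a}((p-1)\alpha+\beta)\rangle.$$
Using a second separator $\diamond$, define
$$x_{r+1}=\langle x'\rangle\diamond^A\cdots\diamond^A\langle x'\rangle\quad(R\text{ blocks}),$$
$$s(g,\pi)=\langle s_0\rangle\diamond\cdots\diamond\langle s_{RA-1}\rangle,\qquad s_i=s(g,\,i\bmod A,\,\pi).$$
Each separator is a run of zeros, just long enough for Lemma 4 to apply to all the strings in which it is introduced. The lemma applies with $e=1$, $\Delta=0$ to the first pair of strings, and with $e=A$, $\Delta=A-1$ to the second.

Set $W(g)=\{s(g,\pi):\pi\in\mathbb F_p^2\}$ and $\mu_{r+1}=pR\mu_r$. The number and lengths of the strings grow polynomially at each of the $h$ levels.

*Property 1.* Suppose $Y$ satisfies term $a$ of $g$. By induction, $x_r-Y$ embeds in every string of $W(g,a)$. Lemma 4(1) gives $x'-Y\preceq s(g,a,\pi)$ for every $\pi$. Applied again with offset $a$, it gives $x_{r+1}-Y\preceq s(g,\pi)$.

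*Property 2.* Let $G$ be the set of nodes $g$ such that $x_{r+1}-D$ embeds in all of $W(g)$. Consider the $R$ copies of $x'$ after the deletions. For each pair $(g,\pi)$ with $g\in G$, Lemma 4(2) shows that all but $A-1$ copies embed in $s(g,a,\pi)$ for some $a$. Over all pairs, fewer than $A^2p^2=R/2$ copies are exceptional. Choose a nonexceptional copy $u$ with at most $2|D|/R$ deleted marks, and write
$$u=\langle z_0\rangle\#\cdots\#\langle z_{p-1}\rangle.$$

For each $g\in G$, some $a(g)$ satisfies $u\preceq s(g,a(g),\pi)$ for at least a $1/A$ fraction of all $\pi$. For $w\in W(g,a(g))$, let
$$F_w=\{\tau:z_\tau\not\preceq w\},\qquad X(\pi)=|\{\tau\in F_w:f_{g,a(g)}(\alpha\tau+\beta)=w\}|.$$
By Lemma 4(2), $X(\pi)=0$ whenever $u\preceq s(g,a(g),\pi)$. For random $\pi$, the values $\alpha\tau+\beta$ are uniform and pairwise independent. Hence $\operatorname{Var}X\le\mathbb EX$ and $\mathbb EX\ge|F_w|/(2I)$. If $F_w$ is nonempty, Chebyshev's inequality gives
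$$\frac1A\le\Pr[X=0]\le\frac{2I}{|F_w|}.$$
So $|F_w|\le2AI$.

The set $F_w$ depends on $w$ but not on $g$, and there are at most $I$ strings $w$. These sets therefore cover at most $2AI^2\le p/2$ indices. Some uncovered $z_\tau$ has at most $4|D|/(pR)$ deleted marks. It embeds in every string of $W(g,a(g))$, for every $g\in G$. Apply the induction hypothesis to this copy of $x_r$. The resulting set has size at most $4^{r+1}|D|/\mu_{r+1}$ and satisfies term $a(g)$ of every $g\in G$. □

### 4.3 From Strings to Trajectories

A matching may also discard unmarked letters. We make this useless by repetition. Write $x=x_h$, $\mu=\mu_h$ and $J=\nu\mu+1$. Obtain $\hat x$ from $x$ by replacing every unmarked letter with $J$ copies. For an ordinary string $s$, obtain $\hat s$ by replacing every letter with a block of $J$ copies. Clearly $x-D\preceq s$ implies $\hat x-D\preceq\hat s$.

**Lemma 8.** *Suppose $z$ results from $\hat x$ by fewer than $J$ deletions, and $D$ is the set of deleted marks. If $z\preceq\hat s$, then $x-D\preceq s$.*

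*Proof.* Every letter of $x-D$ has a surviving copy, so the maximal runs of $z$ correspond to those of $x-D$. A surviving mark is a run by itself. A run of length $j$ in $x-D$ therefore corresponds to a run of length greater than $(j-1)J$ in $z$. Its image meets at least $j$ blocks of $\hat s$, all carrying the letter of the run. Consecutive runs have different letters, so their blocks are disjoint and in order. These blocks give an embedding of $x-D$ in $s$. □

Let $W$ be the set of strings of the output node, and let $c=\sum_{s\in W}|\hat s|$. List the strings $\hat s$ for $s\in W$, together with $c$ copies of $\hat x$. Let $N$ be their total length. Let $H\ge2$ be the least power of two with
$$2w_s\log H\ge w_tN\lceil\log N\rceil.$$
The $i$th string becomes a trajectory whose $j$th point is
$$\begin{cases}\langle[i+j,i+j+1],\,[0,1],\,[0,1]\rangle&\text{if its $j$th letter is }0,\\ \langle[i+j,i+j+1],\,[H-1,H],\,[H-1,H]\rangle&\text{if its $j$th letter is }1.\end{cases}$$
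Call this instance $TR_\Phi$. Its trajectories are distinct, $S=H^2$, and $T\le N$. Its coordinates have $O(N\log N)$ bits, and $H=2$ if $w_t=0$.

**Theorem 9.** *Fix $h$, $w_s>0$ and $w_t\ge0$. For a monotone circuit $\Phi$ of depth at most $h$, the instance $TR_\Phi$ is constructible in polynomial time. With $\gamma=c\mu w_s\log S$, it satisfies*
$$4^{-h}\gamma\operatorname{opt}(\Phi)\le DTA(TR_\Phi)\le2\gamma\operatorname{opt}(\Phi).$$

*Proof.* Call a point *lost* if it is suppressed or its link meets both cells. A lost point pays $\sigma=w_s\log S$ for space, and any other point pays nothing for space. By the choice of $H$, all time costs together are at most $\sigma$. A matching with $l$ lost points thus costs between $\sigma l$ and $\sigma(l+1)$.

For the upper bound, let $Y$ be an optimal assignment. By Lemma 7(1), $\hat x-Y$ is a nonempty common subsequence of all the strings. Linking its occurrences loses at most $c\mu|Y|+c-1$ points. The cost is at most $\sigma c(\mu|Y|+1)\le2\gamma|Y|$.

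For the lower bound, take any matching. Its links that stay in one cell spell a common subsequence $z$. With $d=|\hat x|-|z|$, the cost is at least $\sigma cd$. If $d<J$, Lemmas 8 and 7(2) give $\operatorname{opt}(\Phi)\le4^hd/\mu$. If $d\ge J$, the same holds because $\operatorname{opt}(\Phi)\le\nu<d/\mu$. □

## 5 Hardness of Approximation

We now construct the circuits to which Theorem 9 is applied. An OR gate of polynomial fan-in can guess only logarithmically many bits. We therefore replace the guess of a long string by the guess of a short digest, from which single entries can be opened. Opening an entry in two ways will require a large set of true variables.

### 5.1 Opening Schemes

**Definition 10** (*Opening Scheme*)**.** An $(M,P,Z)$-scheme over a finite field $\mathbb F$ assigns to every message $v\in\mathbb F^M$ and seed $\omega\in\mathbb F^P$ an *honest digest*. For each $i\in[M]$, it also assigns an *honest certificate* with first entry $v_i$. Digests and certificates are vectors over $\mathbb F$ of prescribed lengths, at most $Z$. For each $i$, the scheme specifies:

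- A predicate $\mathrm{Ver}_{\omega,i}(y,c)$ on digests and certificates. It is a conjunction of conditions, each reading $O(P)$ entries.
- At most $2^P$ *tests*. A test consists of a set $C\subseteq[P]$ with $|C|\ge P/4$ and, for each $j\in C$, a list of at most 256 positions. The entries of a certificate $c$ at these positions are the coefficients of a polynomial $p_j^c$ of degree less than 256.

Three properties are required.

1. Honest digests and certificates satisfy $\mathrm{Ver}$.
2. For each message and test, the polynomials $(p_j^c)_{j\in C}$ of the honest certificate do not depend on $(\omega_j)_{j\in C}$.
3. If $\mathrm{Ver}_{\omega,i}(y,c)$ and $\mathrm{Ver}_{\omega,i}(y,c')$ hold and the first entries of $c,c'$ differ, then some test satisfies
$$p_j^c\ne p_j^{c'}\quad\text{and}\quad p_j^c(\omega_j)=p_j^{c'}(\omega_j)\qquad\text{for all }j\in C.$$

Both schemes below are *explicit*: their tests, and the positions read by their conditions, do not depend on $\mathbb F$ and can be listed in time $2^{O(P)}$. Each condition can be evaluated in polynomial time.

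The first scheme shortens long messages. It hashes a message along every increasing sequence of $t$ out of $r$ groups of seed coordinates. A discrepancy that survives $t$ hashes reaches the digest. To hide it, one must cancel it in all but at most $t-1$ of the groups.

**Lemma 11.** *For integers $u\ge2$ and $\ell\ge1$, there is an explicit scheme over every finite field with*
$$M\ge256^{u^\ell},\qquad P=\prod_{j=1}^{\ell}2u(j+1)^2,\qquad Z\le2^{O(u\ell^4)}.$$

*Proof.* A *network* is a directed acyclic graph of inputs and gates, with some gates designated as outputs. Each gate has a colour in $[P]$ and an ordered list of at most 256 predecessors. The *cone* of an input consists of that input and its descendants.

A set of gates is *free* if its colours are distinct and none of them occurs on a proper ancestor of any gate in the set. For a set $D$ of nodes, let $\partial D$ be the set of gates outside $D$ that have a predecessor in $D$. We build a network in which every input $i$ has a list of free subsets of its cone, such that:

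> (∗) If a subset $D$ of the cone of $i$ contains $i$ and no output, then some listed set is contained in $\partial D$.

Deleting an input preserves this property for the other inputs.

*One step.* Suppose a network $\mathcal N$ satisfies (∗). Let it have $P$ colours, $a$ outputs, $ab$ inputs, cones of size at most $z$, and lists of length at most $\Theta$, where $\Theta\ge1$. Given $1\le t\le r$, we build a network with colours $[r]\times[P]$.

For every $\sigma\subseteq[r]$ with $|\sigma|\le t$, it has a row $R_\sigma$ of $ab^{t-|\sigma|}$ nodes. The row $R_\emptyset$ holds the inputs. If $k=\max\sigma$, cut $R_{\sigma\setminus\{k\}}$ into consecutive pieces of length $ab$. Feed each piece to a fresh copy of $\mathcal N$ with colours $\{k\}\times[P]$, and concatenate the outputs to form $R_\sigma$. The rows with $|\sigma|=t$ are the new outputs, so there are $a'=a\binom rt$ of them.

By induction on $|\sigma|$, a cone enters at most one of the copies producing $R_\sigma$, through at most $a$ of its inputs. The new cones therefore have size at most $z'=2^raz$.

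A *run* from input $i$ starts with $\sigma=\emptyset$ and current node $i$. For $k=1,\dots,r$, consider the copy that reads the current node and produces part of $R_{\sigma\cup\{k\}}$. The run does one of two things.

- It *moves* to an output of this copy in the cone of the current node, and adds $k$ to $\sigma$.
- It *stays*, and collects one of the sets listed in this copy for the current node.

Only runs with fewer than $t$ moves are allowed. For each run, we list the union of the sets it collects.

Each union is free. Sets collected at different steps use different first colour coordinates, and each is free within its own copy. Any ancestor gate outside that copy has its first colour coordinate in $\sigma$, and nothing is collected at those steps.

To prove (∗), move to a node of $D$ whenever possible. Otherwise, apply (∗) inside the current copy, to the part of $D$ in the cone of the current node, and collect a set contained in $\partial D$. A $t$th move would reach an output in $D$, so this run is allowed.

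The number of runs is at most $\Theta'=\sum_{j<t}\binom rja^j\Theta^{r-j}$. Since $a'$ is at most the term with $j=t$, the binomial theorem gives
$$a'+\Theta'\le(a+\Theta)^r.\tag{1}$$

*Iteration.* Start with a single gate reading 256 inputs, and list that gate for every input. Here $P=a=\Theta=1$ and $b=256$. For $j=1,\dots,\ell$, apply the step with $t=2u$ and $r=r_j=2u(j+1)^2$.

Suppose $b=256^{u^{j-1}}$ before step $j$. Then $b\ge256^j\ge9(j+1)^4$, so
$$\binom{r_j}{t}\le(3(j+1)^2)^{2u}\le b^u.$$
The new network has $ab^{2u}\ge a'b^u$ inputs. Delete the surplus, so that $b$ becomes $256^{u^j}$.

At the end, $M$ and $P$ are as claimed. By (1), the lists have length at most $2^P$. Every listed set has size at least
$$\prod_j(r_j-t)=P\prod_j\Bigl(1-\frac1{(j+1)^2}\Bigr)\ge P/2.$$
The recurrences give $\log a\le\ell r_\ell$ and $\log z\le1+\ell^2r_\ell=O(u\ell^4)$. Step $j$ uses at most $2^{r_j}256^{2u^j}$ copies, so the construction takes time $2^{O(P)}$.

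*The scheme.* Place the message on the inputs. A gate of colour $j$ whose predecessors have values $f_0,f_1,\dots$ takes the value $\sum_kf_k\omega_j^k$. The digest lists the output values. The certificate for $i$ lists the values of the nodes in its cone and of their predecessors.

The predicate $\mathrm{Ver}$ checks the equation of every gate in the cone, and compares the outputs in the cone with the digest. Each listed set gives a test, consisting of the colours and polynomials of its gates. Property 1 is immediate, and property 2 follows from freeness. For property 3, apply (∗) to the set of nodes in the cone on which $c$ and $c'$ differ. □

The second scheme handles only slightly long messages, but its digests and certificates are as short as the seed, up to a constant factor.

**Lemma 12.** *Let $\ell\ge2$ and $P=2^\ell$. Over every finite field with at least $P$ elements there is an explicit $(\ell P/4,\,P,\,2P)$-scheme.*

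*Proof.* Index the seed by the subsets $J\subseteq[\ell]$. Split the message into $\ell$ blocks of length $P/4$. Read block $k$ as the coefficients of a polynomial and evaluate it at $P/2$ distinct field elements. Index the resulting codeword as $(\xi_{k,J})_{J\not\ni k}$. Different values of the block give codewords that differ in more than $P/4$ places.

The digest is
$$y_J=\sum_{k\in J}\xi_{k,J\setminus\{k\}}\,\omega_{J\setminus\{k\}}\qquad(J\subseteq[\ell]).$$
A certificate for an entry of block $k$ contains the block with that entry first, its codeword, and the values
$$\zeta_J=y_{J\cup\{k\}}-\xi_{k,J}\,\omega_J\qquad(J\not\ni k).$$
The predicate $\mathrm{Ver}$ checks the encoding and these equations. A test is any family $C$ of $P/4$ sets $J\not\ni k$, with polynomials $p_J(X)=\zeta_J+\xi_{k,J}X$.

An honest $\zeta_J$ involves only seed coordinates whose index contains $k$. This proves property 2. Two accepted certificates with different first entries have different slopes $\xi_{k,J}$ for more than $P/4$ sets $J$. At each such $J$, both polynomials take the value $y_{J\cup\{k\}}$ at $\omega_J$. This proves property 3. □

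### 5.2 Shortening the Guesses

**Definition 13** (*Extended Formula*)**.** An extended formula is a tree of AND gates, OR gates and existential quantifiers. Each quantifier binds its own string of bits, whose length is its *width*. A leaf is a constant, an unnegated variable, or a literal of a bit bound above it. The variables are not quantified, and $\operatorname{opt}$ is the least size of a satisfying set of variables, or $\infty$ if there is none.

For a 3CNF formula $\varphi$ and an integer $K\ge1$, an extended formula is a *$(K,g)$-encoding* of $\varphi$ if $\operatorname{opt}\le K$ when $\varphi$ is satisfiable, and $\operatorname{opt}>gK$ otherwise.

In the rest of this section, $m$ is the length of $\varphi$ and $s=\lceil\log m\rceil$. "Polynomial" means $2^{O(s)}$. By padding, we may assume that $m$ exceeds any given constant.

**Lemma 14.** *Let $\Psi$ be a $(K,g)$-encoding of $\varphi$ of constant depth, with polynomial size, $K$ and $g$, and with widths at most $\theta s$. Suppose an explicit $(M,P,Z)$-scheme with $M\ge\theta P$ and $P=O(s)$ is available over every finite field of size at least $2^{s/P}$.*

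*Then one can construct in polynomial time a $(K^*,g/2)$-encoding of $\varphi$ of constant depth, with $K^*$ polynomial and with widths $O(sZ/P)$.*

*Proof.* We may assume that $\Psi$ has a quantifier. Shrink every test to exactly $\kappa=\lceil P/4\rceil$ coordinates, which preserves Definition 10. Let $\Gamma$ be the number of triples $(Q,i,\tau)$, where $Q$ is a quantifier of $\Psi$, $i\in[M]$, and $\tau$ is a test for $i$. This number is polynomial.

Use the field of size $q=2^e$, where $e\ge s/P$ is the least integer with
$$(q/256)^\kappa>4g^2K^2\Gamma^3.\tag{2}$$
Then $e=O(s/P)$, so $q^P$ is polynomial. Since $Me\ge\theta s$, the string bound by any quantifier can be padded to a message in $\mathbb F_q^M$.

*Construction.* Introduce new variables $X[Q,i,\tau,\eta,\mathbf p]$, called *tags*. Here $\eta$ gives values to the $P-\kappa$ seed coordinates outside $\tau$, and $\mathbf p$ is a tuple of $\kappa$ polynomials of degree less than 256. Write $\omega_{-\tau}$ for the part of a seed outside $\tau$.

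Put $K'=\Gamma q^{P-\kappa}$ and $K^*=2KK'$. Transform $\Psi$ recursively from the root, as follows.

- Keep AND gates, OR gates and constants. Replace each old variable by the conjunction of $K'$ copies of it, using the same copies at every occurrence.
- Replace a quantifier $Q$ by $\bigwedge_{\omega\in\mathbb F_q^P}\exists y$, where $y$ ranges over digests.
- Below this conjunct, consider a literal of $Q$ asserting that a certain bit of message entry $i$ equals $\beta$. Replace it by the *opening*
$$\exists c\ \Bigl[(\text{that bit of the first entry of }c\text{ is }\beta)\wedge\mathrm{Ver}_{\omega,i}(y,c)\wedge\bigwedge_\tau\bigvee_{\mathbf p}\bigl((\mathbf p_\tau^c=\mathbf p)\wedge X[Q,i,\tau,\omega_{-\tau},\mathbf p]\bigr)\Bigr].$$

Here $\mathbf p^c_\tau$ is the tuple of polynomials that $\tau$ reads from $c$. Every condition in an opening reads $O(Pe)=O(s)$ bits, so it can be written as a DNF of polynomial size. Since $\Psi$ has constant depth, the new formula $\Psi^*$ has constant depth and polynomial size. Its widths are at most $Ze=O(sZ/P)$.

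*Satisfiable case.* Take a satisfying set of at most $K$ variables for $\Psi$. As $\Psi$ is a tree with only existential quantifiers, we can fix one witness string for each quantifier so that $\Psi$ is true. Select all copies of the chosen variables. Also select every tag produced by an honest certificate of one of these strings, for any seed.

By property 2 of the scheme, each choice of $(Q,i,\tau,\eta)$ contributes one tag. So at most $KK'+K'\le K^*$ variables are selected. With honest digests, the opening of every true literal is true for every seed. Hence $\Psi^*$ is true.

*Unsatisfiable case.* Suppose a set $Y^*$ with $|Y^*|\le(g/2)K^*=gKK'$ satisfies $\Psi^*$. Let $Y$ consist of the old variables all of whose copies lie in $Y^*$. Then $|Y|\le gK$. We show that $Y$ satisfies $\Psi$, which is a contradiction.

Call a tag in $Y^*$ *active* at $\omega$ if $\eta=\omega_{-\tau}$. For a random seed, the expected number of active tags is at most $gK\Gamma$. With probability at least $1/2$, there are at most $\Lambda=2gK\Gamma$ of them.

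Two active tags of the same triple *collide* if, at every coordinate $j$ of the test, their polynomials differ but agree at $\omega_j$. Fix a triple and condition on $\omega_{-\tau}$. This fixes its active tags, and each pair collides with probability at most $(256/q)^\kappa$. By (2), the probability that some triple has at most $\Lambda$ active tags and has a collision is at most
$$\Gamma\,\frac{\Lambda^2}{2}\,(256/q)^\kappa<\frac12.$$
So some seed $\omega$ has no collision at all.

At this seed, no digest allows a bit to be opened both as 0 and as 1. Otherwise, property 3 would give two colliding tags in $Y^*$. Decode each digest by setting a bit to 1 exactly when it can be opened as 1. Every true opening then corresponds to a true literal.

Now use induction from the leaves. At each replaced quantifier, take the conjunct for $\omega$ and decode its witnessing digest. The truth of each transformed subformula under $Y^*$ implies the truth of the original under $Y$ and the decoded strings. At the root, $Y$ satisfies $\Psi$. □

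### 5.3 The Reduction

**Lemma 15.** *There are an absolute constant $h$ and a polynomial-time algorithm that maps $\varphi$ to a monotone circuit $\Phi$ of depth at most $h$ and an integer $K\ge1$. If $\varphi$ is satisfiable, then $\operatorname{opt}(\Phi)\le K$. Otherwise, $\operatorname{opt}(\Phi)>mK$.*

*Proof.* The extended formula $\exists b\,\varphi(b)$ has optimum $0$ or $\infty$, so it is a $(1,32m)$-encoding. We apply Lemma 14 five times, keeping track of a bound $\theta s$ on the widths. Initially $\theta=2^s$.

*Round 1.* Use Lemma 11 with $\ell=4$ and $u=\lceil s^{1/4}\rceil$. Then $P=O(s)$ and $M\ge256^s\ge\theta P$. Afterwards $\log\theta=O(s^{1/4})$.

*Rounds 2 to 4.* Suppose $\theta\le2^d$, where $d=O(s^{1/4})$ is sufficiently large. Use Lemma 11 with $u=\lceil\log d\rceil$ and the least $\ell$ such that $u^\ell\ge d$. Since $\ell=o(u)$,
$$P\le(2u(\ell+1)^2)^\ell\le u^{3\ell}\le(ud)^3\le d^4=O(s).$$
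Also $M\ge256^d\ge\theta P$. Afterwards $\log\theta=O(\log^5d)$. Three such rounds leave
$$\theta=2^{O((\log\log\log s)^5)}=o(\log s).$$

*Round 5.* Use Lemma 12 with $\ell=\lfloor\frac12\log s\rfloor$. Then $P\le\sqrt s$, so $2^{s/P}\ge P$. Also $M=\ell P/4\ge\theta P$. Since $Z=2P$, all widths become $O(s)$.

We now have a $(K,m)$-encoding of constant depth and polynomial size. Replace each quantifier by an OR over all its values, which keeps the size polynomial. The literals become constants, and we propagate them. If the whole formula becomes true, output a single variable. If it becomes false, output a conjunction of $mK+1$ variables. Otherwise it is the required circuit. □

**Theorem 16.** *There is an absolute constant $\delta>0$ such that, for all fixed rational weights $w_s>0$ and $w_t\ge0$, the following problem is NP-hard. Given trajectories $TR$ with $N$ points in total and a rational $B>0$, distinguish*
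$$DTA(TR)\le B\qquad\text{from}\qquad DTA(TR)>N^\delta B.$$
*This holds even if all points are atomic and lie in two spatial cells. If $w_t=0$, it holds on a $2\times2$ grid.*

*Proof.* Apply Lemma 15 and then Theorem 9, and put $B=2\gamma K$. If $\varphi$ is satisfiable, then $DTA(TR_\Phi)\le B$. Otherwise,
$$DTA(TR_\Phi)>4^{-h}\gamma mK=\frac{m}{2\cdot4^h}\,B.$$
The number of points does not depend on the weights, and $N\le m^C$ for an absolute constant $C$. Take $\delta=1/(2C)$. For large $m$, we have $m/(2\cdot4^h)\ge\sqrt m\ge N^\delta$. □

## 6 Approximation Algorithms

Theorem 16 allows only polynomial ratios. Algorithm 1 attains one by aligning every trajectory with a shortest trajectory $tr_1$, of length $L$.

For a matching and a point $p\in tr_1$, let $\phi_p$ be the cost of the bounding box of its link, or $\lambda$ if $p$ is unmatched. Put $\phi=\sum_{p\in tr_1}\phi_p$. Then
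$$LCM=n\phi+(N-nL)\lambda.\tag{3}$$

---
**Algorithm 1** starAlign($TR$)

**Require:** Trajectories $tr_1,\dots,tr_n$, with $tr_1$ shortest.
**Ensure:** A point matching of $TR$.

1. For each $j\ge2$, compute a matching $PM_j$ of $tr_1$ and $tr_j$ that minimizes $\phi$.
2. For each $p\in tr_1$ that is matched in every $PM_j$, link $p$ with its $n-1$ partners.
3. Return these links.

---

Step 1 uses the usual alignment recurrence. A link is charged the cost of its box, skipping a point of $tr_1$ is charged $\lambda$, and skipping a point of $tr_j$ is free. Since the weights are fixed rationals, costs can be compared exactly by multiplying integers of polynomial length.

**Theorem 17.** *For all fixed rational weights $w_s,w_t\ge0$, Algorithm 1 runs in polynomial time and has ratio $\min\{n-1,6L\}\le\sqrt{6N}$.*

*Proof.* Let $\phi^*$ be the value of $\phi$ for an optimal matching of $TR$. Restricting that matching to $tr_1$ and $tr_j$ shows that $\phi(PM_j)\le\phi^*$.

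If two intervals of lengths $a,b\ge1$ share a unit interval, their union has length at most $a+b-1\le ab$. So for boxes that all contain $p$, the cost of their bounding box is at most the sum of their costs. The returned matching therefore has $\phi_p\le\sum_j\phi_p(PM_j)$ for every linked $p$. The same holds for an unmatched $p$, because one summand is then $\lambda$. Summing over $p$ gives $\phi\le(n-1)\phi^*$.

A bounding box is determined by at most six extreme points. Using only these partners of $p$ gives $\phi_p\le6\phi^*$, and an unmatched $p$ has $\phi_p=\lambda\le\phi^*$. Thus also $\phi\le6L\phi^*$. The theorem follows from (3) and $nL\le N$. □

When time has positive weight, our hard instances use a very large domain. The next theorem shows that, for atomic points, this is unavoidable unless P = NP.

**Theorem 18.** *For fixed $w_s,w_t>0$ and atomic trajectories in a domain of volume $U\ge2$, ratio $O(\log U)$ is achievable in polynomial time.*

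*Proof.* Link the occurrences of each point that belongs to all the trajectories. These links are in time order and cost nothing. Every remaining point pays $\lambda=O(\log U)$. In any matching, such a point is either suppressed or linked with a different atomic point. In both cases it pays at least $\min\{w_s,w_t\}$. □

## 7 Extension to Other Problems

The lower bound also applies when the groups must be chosen, and to the underlying problem on strings.

**Corollary 19.** *For some $\delta>0$, the following quantities are NP-hard to approximate within $N^\delta$.*

1. *For fixed $w_s>0$ and $w_t\ge0$, the least total log cost of partitioning trajectories with $N$ points into groups of size at least $k$ and aligning each group. Here $k$ is part of the input.*
2. *The least total number of deletions that makes a given list of binary strings equal. Here $N$ is their total length, and their lengths may differ.*

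*Proof.* For the first quantity, take $k=n$ in Theorem 16. For the second, take $w_s=1$ and $w_t=0$. As in the proof of Theorem 9, the cost of a matching is then exactly twice the number of lost points. The least number of lost points is the least total number of deletions. □

## 8 Conclusions and Future Work

We have strengthened the NP-hardness of trajectory alignment to NP-hardness of approximation within a polynomial factor, for every fixed log cost with positive spatial weight. Two locations suffice. Together with Algorithm 1, this determines the best polynomial-time ratio up to the constant in the exponent, assuming P ≠ NP.

The exponent $\delta$ from our proof is very small, and the true exponent in $(0,1/2]$ remains open. Our instances have large groups and trajectories of unequal lengths. The proof gives no lower bound for trajectories of equal length, or for the purely temporal cost with $w_s=0$.
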